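# A short proof of the equivalence between the MAXVAR and least squares generalizations of canonical correlation analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Canonical correlation analysis (CCA) can be extended to several data sets either by fitting one principal component to their projections (MAXVAR) or by minimizing the distances between those projections (CCA–LS). Vía, Santamaría and Pérez showed that the two extensions agree by reducing both to a generalized eigenvalue problem. In this work we derive their theorem from a single sum-of-squares identity, without the singular value decomposition, the spectral theorem or Lagrange multipliers. The proof covers real or complex data matrices of full column rank, and it allows repeated eigenvalues. For every nonzero component, it also establishes that the common MAXVAR signal is the mean of the weighted projections. The null components are covered when this relation is imposed, as it is in the original work.

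*Keywords:* Canonical correlation analysis (CCA); Maximum variance (MAXVAR); Principal component analysis (PCA); Least squares (LS); Deflation

## 1. Introduction

Canonical correlation analysis (CCA) was introduced by Hotelling (1936) to extract the most strongly related linear combinations of two groups of variables. With more than two groups, several criteria compete. Among those studied by Kettenring (1971), the maximum variance (MAXVAR) criterion asks for projections that are well described by one principal component. It is closely related to the method of Carroll (1968).

Vía, Santamaría, and Pérez (2007) based their adaptive algorithm on a different criterion, CCA–LS, which minimizes the pairwise distances between the projections under one global energy constraint. Their Theorem 1 states that CCA–LS and MAXVAR have the same solutions. Related correspondences appear in homogeneity analysis (Tenenhaus & Young, 1985; van der Burg, de Leeuw, & Verdegaal, 1988), in the note by Parra (2018) and, for functional data, in Yamamoto and Terada (2026). The derivations known to us first solve the problems by means of eigenvectors or singular vectors, and then compare the answers.

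In this paper we compare the two problems directly. We write the MAXVAR cost as the CCA–LS cost of a feasible point, up to a fixed factor, plus two nonnegative terms. The theorem is then the case of equality. The feasible point comes from one step of alternating least squares, a classical device (van der Burg et al., 1988; Michailidis & de Leeuw, 1998) that also underlies the batch algorithm of Vía et al. (2007). We also use the familiar decomposition of a sum of squares about the centroid (see Gower, 1975) and the sum of projectors associated with Carroll's method. Our contribution is the proof assembled from these ingredients. The convergence of the adaptive algorithm is a separate question, which we do not consider.

Sections 2 and 3 define the two problems, and Section 3 proves their equivalence. Section 4 recovers the usual eigenvalue equations as consequences. Section 5 compares the argument with earlier ones, and Section 6 concludes.

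We work over $\mathbb K=\mathbb R$ or $\mathbb C$, with $M\ge2$ data matrices $\mathbf X_k\in\mathbb K^{N\times m_k}$ of full column rank, and we use the following notation:

| Symbol | Meaning |
|---|---|
| $(\cdot)^{\mathrm H}$, $(\cdot)^+$ | Conjugate transpose, pseudoinverse |
| $\mathbf X$, $r$ | The matrix $[\mathbf X_1\cdots\mathbf X_M]$ and its rank |
| $\mathbf P_k$ | Orthogonal projector onto the column space of $\mathbf X_k$ |
| $\mathbf P$ | The Hermitian matrix $\frac1M\sum_k\mathbf P_k$ |
| $\bar{\mathbf u}$ | Mean $\frac1M\sum_k\mathbf u_k$ of a tuple $u=(\mathbf u_1,\dots,\mathbf u_M)$ |

## 2. MAXVAR generalization of CCA

### 2.1. Main solution

MAXVAR looks for projections $\mathbf y_k=\mathbf X_k\mathbf f_k$, weights $\mathbf a\in\mathbb K^M$ and a common signal $\mathbf z\in\mathbb K^N$ that minimize

$$
F=\frac1M\sum_{k=1}^M\|\mathbf z-a_k\mathbf y_k\|^2,
\qquad\text{subject to }\|\mathbf y_k\|=1,\quad\|\mathbf a\|^2=M. \tag{1}
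$$

### 2.2. Remaining solutions

At stage $i$, the common signals $\mathbf z^{(1)},\dots,\mathbf z^{(i-1)}$ have already been chosen, and (1) is solved under the further constraint

$$
\mathbf z^{(j)\mathrm H}\mathbf z=0,\qquad j<i. \tag{2}
$$

The minimum is denoted by $1-\beta^{(i)}$, and the signal of a minimizer is taken as $\mathbf z^{(i)}$.

Vía et al. (2007) use $\mathbf z=\mathbf Y\mathbf a/M$ at every stage, where $\mathbf Y=[\mathbf y_1\cdots\mathbf y_M]$. We call the problem *tied* when this relation is imposed and *free* when it is not. Because of (2), it is not evident that the two versions agree after the first stage, so we treat both.

## 3. LS generalization of CCA

### 3.1. Formulation in terms of distances

CCA–LS looks for canonical vectors $\mathbf h_k$, with variates $\mathbf z_k=\mathbf X_k\mathbf h_k$, that minimize

$$
J=\frac1{2M(M-1)}\sum_{k,l=1}^M\|\mathbf z_k-\mathbf z_l\|^2,
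\qquad\text{subject to }\frac1M\sum_{k=1}^M\|\mathbf z_k\|^2=1. \tag{3}
$$

Its common signal is by definition $\mathbf z=\frac1M\sum_k\mathbf z_k$, which must satisfy (2) at stage $i$. The minimum is denoted by $1-\rho^{(i)}$, where $\rho^{(i)}$ is the generalized canonical correlation.

### 3.2. Equivalence of the two generalizations

**Theorem 1.** *Let $M\ge2$ and let the $\mathbf X_k$ have full column rank. Consider either tied MAXVAR at any feasible stage $i$, or free MAXVAR at a stage $i\le r$. Let $\mathbf z^{(1)},\dots,\mathbf z^{(i-1)}$ be successive solutions of that problem or of CCA–LS.*

*A feasible triple $(\mathbf z,\mathbf a,\mathbf f)$ solves stage $i$ of MAXVAR if and only if the vectors $\mathbf h_k=a_k\mathbf f_k$ solve stage $i$ of CCA–LS and have common signal $\mathbf z$. Every CCA–LS solution arises in this way, and*

$$
\mathbf z_k=a_k\mathbf y_k,\qquad
\beta^{(i)}=\|\mathbf z\|^2=\frac{1+(M-1)\rho^{(i)}}{M}.
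$$

**Proof.** Let $S$ be the set of tuples $u$ with $\mathbf u_k$ in the column space of $\mathbf X_k$ and $\frac1M\sum_k\|\mathbf u_k\|^2=1$. Under the substitution $\mathbf h_k=a_k\mathbf f_k$, the normalizations in (1) give exactly the vectors allowed in (3). Indeed, given such vectors $\mathbf h_k$, take $a_k=\|\mathbf X_k\mathbf h_k\|$ and $\mathbf f_k=\mathbf h_k/a_k$, or any normalized $\mathbf f_k$ if $\mathbf h_k=\mathbf 0$. Both problems are therefore problems about $u\in S$, with $\mathbf u_k=a_k\mathbf y_k=\mathbf z_k$. Expanding the squares,

$$
F(\mathbf z,u)=1-\|\bar{\mathbf u}\|^2+\|\mathbf z-\bar{\mathbf u}\|^2,
\qquad
J(u)=\frac{M}{M-1}\left(1-\|\bar{\mathbf u}\|^2\right). \tag{4}
$$

Thus CCA–LS maximizes $\|\bar{\mathbf u}\|^2$ over the compact set $S_i$ of those $u\in S$ whose mean satisfies (2). Call the maximum $\beta$, so that $\beta=(1+(M-1)\rho^{(i)})/M$. In tied MAXVAR we have $\mathbf z=\bar{\mathbf u}$, and (4) proves the theorem.

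For free MAXVAR we use induction on $i\le r$, proving also that $\mathbf z^{(i)}$ is an eigenvector of $\mathbf P$. The column space of $\mathbf X$ contains a nonzero vector satisfying (2), and some multiple of it is the mean of a tuple in $S$. Hence $\beta>0$.

Take any $u\in S$ and any $\mathbf z$ satisfying (2), and define $b\ge0$ by $b^2=\frac1M\sum_k\|\mathbf P_k\mathbf z\|^2$. If $b=0$, then $\mathbf z$ is orthogonal to every $\mathbf u_k$, and $F\ge1>1-\beta$. Otherwise put $\mathbf v_k=\mathbf P_k\mathbf z/b$. The mean $\bar{\mathbf v}=\mathbf P\mathbf z/b$ satisfies (2), because $\mathbf P$ is Hermitian and the earlier $\mathbf z^{(j)}$ are eigenvectors of it. Hence $v\in S_i$.

Since $\mathbf z^{\mathrm H}\mathbf u_k=b\,\mathbf v_k^{\mathrm H}\mathbf u_k$ and $\mathbf z^{\mathrm H}\bar{\mathbf v}=b$,

$$
F(\mathbf z,u)-F(\mathbf z,v)
=2b-\frac{2b}{M}\sum_k\operatorname{Re}\,\mathbf v_k^{\mathrm H}\mathbf u_k
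=\frac bM\sum_k\|\mathbf u_k-\mathbf v_k\|^2 .
$$

Together with (4), this gives

$$
\boxed{\,F(\mathbf z,u)=1-\|\bar{\mathbf v}\|^2+\|\mathbf z-\bar{\mathbf v}\|^2+\frac bM\sum_k\|\mathbf u_k-\mathbf v_k\|^2\ \ge\ 1-\beta.\,} \tag{5}
$$

Equality forces $u=v$, $\mathbf z=\bar{\mathbf u}$ and $\|\bar{\mathbf u}\|^2=\beta$. In other words, $u$ solves CCA–LS with common signal $\mathbf z$. Conversely, every CCA–LS solution has $F(\bar{\mathbf u},u)=1-\beta$ by (4). The solutions therefore correspond as stated, and $\beta^{(i)}=\beta$. Finally, any solution satisfies $\mathbf P\mathbf z=b\bar{\mathbf v}=b\mathbf z$ with $\mathbf z\neq\mathbf 0$, which completes the induction. □

## 4. Consequences of the proof

Nothing in this section is needed for Theorem 1. We show that the usual descriptions of the solutions follow from it.

### 4.1. Regression and eigenvalue equations

For a solution at a stage $i\le r$, equality in (5) gives $b=\mathbf z^{\mathrm H}\bar{\mathbf v}=\|\mathbf z\|^2=\beta^{(i)}$ and

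$$
\mathbf P_k\mathbf z=\beta^{(i)}\mathbf z_k,\qquad k=1,\dots,M. \tag{6}
$$

Let $\mathbf R=\mathbf X^{\mathrm H}\mathbf X$, let $\mathbf D$ be block diagonal with blocks $\mathbf X_k^{\mathrm H}\mathbf X_k$, and let $\mathbf h$ stack the $\mathbf h_k$. Multiplying (6) by $\mathbf X_k^+$, by $\mathbf X_k^{\mathrm H}$ and by $\mathbf y_k^{\mathrm H}$ yields, respectively,

$$
\mathbf X_k^+\mathbf z=\beta^{(i)}\mathbf h_k,\qquad
\frac1M\mathbf R\mathbf h=\beta^{(i)}\mathbf D\mathbf h,\qquad
\frac1M\mathbf Y^{\mathrm H}\mathbf Y\mathbf a=\beta^{(i)}\mathbf a. \tag{7}
$$

These are the coupled regressions, the generalized eigenvalue problem and the PCA equation of Vía et al. (2007). By the last one, every optimal $\mathbf z$ is a principal component of $\mathbf Y$, although not necessarily the leading one. Requiring this property in the definition of MAXVAR would therefore leave the solutions unchanged.

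The vectors $\mathbf z^{(1)},\dots,\mathbf z^{(r)}$ form an orthogonal basis of the column space of $\mathbf X$, and $\mathbf P$ vanishes on the orthogonal complement of that space. Moreover, the sets $S_i$ decrease with $i$. Hence $\beta^{(1)}\ge\dots\ge\beta^{(r)}$ are all the nonzero eigenvalues of $\mathbf P=\mathbf X\mathbf D^{-1}\mathbf X^{\mathrm H}/M$, and so also those of $\mathbf D^{-1}\mathbf R/M$.

### 4.2. Null solutions

For $i>r$, every $u\in S_i$ has zero mean. Any solution of CCA–LS or tied MAXVAR then has $\mathbf z=\mathbf 0$ and $\beta^{(i)}=0$, so (6) and (7) remain true.

In free MAXVAR the cost becomes $1+\|\mathbf z\|^2$, and again $\mathbf z^{(i)}=\mathbf 0$ and $\beta^{(i)}=0$. However, every $u\in S$ is now optimal. The correspondence between canonical vectors therefore cannot extend to the free problem beyond stage $r$.

### 4.3. Role of the deflation constraint

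The centroid identity (4) alone does not settle the free problem, because the equivalence fails for arbitrary orthogonality constraints. Take real data with $\mathbf X_1=[1,0]^{\mathrm T}$ and $\mathbf X_2$ the $2\times2$ identity matrix, and require $\mathbf z$ to be orthogonal to $[1,-1]^{\mathrm T}$.

In the tied problem, $\mathbf u_1=[s,0]^{\mathrm T}$ and $\mathbf u_2=[p,q]^{\mathrm T}$ with $s+p=q$. Then $2=s^2+p^2+q^2\ge3q^2/2$, so $F=1-q^2/2\ge1/3$. In the free problem, the choice $s=p=q=\sqrt{2/3}$ and $\mathbf z=\frac{3s}{4}[1,1]^{\mathrm T}$ gives $F=1/4$. The induction in Theorem 1 is what excludes such a gap for the constraints produced by deflation.

## 5. Comparison with other proofs

### 5.1. Lagrange multipliers and whitening

The proof of Vía et al. (2007) rests on three derivations. CCA–LS is reduced to a generalized eigenvalue problem by Lagrange multipliers, with an induction to remove the multipliers of the orthogonality constraints. MAXVAR is solved, following Kettenring (1971), through the singular value decomposition (SVD) of each data matrix. A change of basis then identifies the two eigenvalue problems. Parra (2018) gives a concise account of the same route, differentiating the correlation ratio and relating the resulting equation to PCA of the whitened data. Identity (5) replaces all three derivations.

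### 5.2. Projectors and duality

The shortest earlier route known to us is also the closest to ours. Eliminating the canonical vectors from Carroll's criterion leaves a Rayleigh quotient for $\mathbf P$; see Karakasis and Saad (2026) for a recent account of this formulation. On the other side, CCA–LS is a Rayleigh quotient in the canonical vectors. The two are linked as the left and right singular vector problems of the map $u\mapsto\bar{\mathbf u}$, in the spirit of the duality diagram of Tenenhaus and Young (1985).

To obtain Theorem 1 along this route, one needs the SVD and the variational characterization of the successive singular vectors. One must also reconcile the different normalizations, and convert orthogonality of the means into orthogonality of the canonical vectors with respect to $\mathbf D$. The latter step appears, for instance, in Yamamoto and Terada (2026).

Our proof needs none of these steps. Its only spectral ingredient is the one-line fact that a Hermitian matrix preserves orthogonality to its eigenvectors. The eigenvectors themselves are produced by the equality case of (5).

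## 6. Conclusions

We have proved the equivalence of MAXVAR and CCA–LS, for data matrices of full column rank, by a change of variables and an expansion of squares. Up to the rank of the concatenated data, one regression step turns any competitive MAXVAR candidate into a feasible CCA–LS candidate, and (5) records the exact decrease in cost. The correspondence between the solutions, the regression equations and the generalized eigenvalue problem all follow from the case in which nothing can be gained.
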